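# Thin Pseudospectra and Convergence Results for the TFQMR Algorithm Away from Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund's convergence theorem for the transpose-free quasi-minimal residual algorithm (TFQMR) contains the condition number of a Jordan basis of an auxiliary matrix, which is known only after the whole Lanczos process has been run. We prove residual bounds, in exact arithmetic, in which this matrix does not occur. They depend on a pseudospectrum of the coefficient matrix and on cosines that measure the distance from breakdown in the steps taken so far. Up to a power of these cosines, TFQMR comes arbitrarily close to the optimal convergence factor of any compact set $E\not\ni0$ of area zero, provided that the resolvent is bounded outside a sufficiently small neighborhood of $E$. The matrix may be indefinite and defective. For thick pseudospectra we obtain a larger explicit factor, which need not be below one. For a Gaussian shadow vector, the cosines cost only a power of the iteration index, with high probability. The main tool is a maximum principle on lemniscates that tolerates a thin exceptional set.

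## §1. Introduction

The TFQMR algorithm [7] solves a nonsingular non-Hermitian linear system

$$Ax=b \tag{1}$$

with short recurrences and one product by $A$ per step. It applies the quasi-minimization of the QMR method [8] to the vectors of Sonneveld's CGS method [18]. Like these methods, it depends on a second starting vector $s$, the shadow vector. A recent survey of transpose-free methods is given in [14].

The basic convergence theorem for TFQMR is due to Freund [5, Theorem 6]. It bounds the $n$th residual by

$$\|r_n\|_2\le\|r_0\|_2\,\kappa_2(S)\sqrt{n+1}\min_{\psi\in\mathcal P_n:\,\psi(0)=1}\|\psi(J)\|_2. \tag{2}$$

Here $J=SH'S^{-1}$ is the Jordan form of a Hessenberg matrix $H'$ that collects the recurrence coefficients of the complete run. Thus $\kappa_2(S)$ depends on all later steps, and it is not estimated in terms of $A$. We shall see that it can tend to infinity with the dimension even for Hermitian matrices with spectrum in $[1,3]$. Moreover, all blocks of $J$ have even size, so derivatives of $\psi$ enter (2) even if $A$ is diagonal.

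Nachtigal's bound for QMR (see [5, Theorem 4]) uses instead the condition number of the first $n+1$ basis vectors. Biorthogonality ties this number to near-breakdowns, but the TFQMR basis has no such structure. The formulas of Duintjer Tebbens and Meurant [4] for quasi-residual norms also contain the basis. For the minimal residual method, on the other hand, Trefethen's bound [19] requires only a pseudospectrum of $A$. We know of no published bound of that kind for TFQMR.

In this paper we prove such a bound. Suppose that the eigenvalues of $A$ lie in a bounded open set $\Omega$, and that the resolvent has norm at most $K$ outside $\Omega$. Let $G\not\ni0$ be a compact set that contains the $d$-neighborhood of $\Omega$. If no breakdown has occurred, then

$$\frac{\|r_{2k}\|_2}{\|r_0\|_2}\le\frac{72k\sqrt{2k+1}\,(K\|A\|_2)^2}{\delta^4}\;e^{18k\sqrt{\theta/d}}\;\varepsilon_{k-1}(G)^2, \tag{3}$$

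where

$$\varepsilon_j(G):=\min_{\psi\in\mathcal P_j:\,\psi(0)=1}\ \max_{z\in G}|\psi(z)|.$$

The number $\delta$ is the smallest cosine between $s$ and the CGS residuals generated so far. It is available from quantities that the algorithm computes anyway. The number $\theta$ measures the thickness of $\Omega$, and it is at most $(\operatorname{area}(\overline\Omega)/\pi)^{1/2}$. We assume neither that $\Omega$ is convex or connected, nor that $A$ is diagonalizable.

For thin sets, (3) gives the optimal convergence factor up to an arbitrarily small loss. For thick sets we prove a different bound, which we do not claim to be optimal. Since $\delta$ can be tiny, we also do not claim that (3) is below (2) for every shadow vector. For a Gaussian shadow vector, however, the dependence on $\delta$ can be replaced, with high probability, by a fixed power of $k$. The bound is then entirely a priori.

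The closest function-theoretic results concern diagonal Padé approximants. Aptekarev, Kaliaguine, and Van Assche [1] and Beckermann [2] use functions of the second kind to prove convergence results on the resolvent set of the tridiagonal operator of recurrence coefficients. As in (2), the hypothesis there concerns the auxiliary matrix. Gonchar [12] deduces convergence from the absence of poles, for a restricted class of domains. Our hypothesis leads instead to a bound for the product of one orthogonal polynomial and its function of the second kind.

In §2 we reduce the TFQMR residual to functions of the second kind, and in §3 we estimate these functions. The convergence results follow in §4. Random shadow vectors are treated in §5.

Throughout, $A$ is a nonsingular complex $N\times N$ matrix with spectrum $\lambda(A)$, and arithmetic is exact. We write $\|\cdot\|_2$ for the Euclidean vector and matrix norms, $\kappa_2$ for the associated condition number, and $\alpha:=\|A\|_2$. The set of complex polynomials of degree at most $j$ is $\mathcal P_j$, with $\mathcal P_{-1}:=\{0\}$. The *convergence factor* of a compact set $G\not\ni0$ is

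$$\rho(G):=\lim_{j\to\infty}\varepsilon_j(G)^{1/j}=\inf_{j\ge1}\varepsilon_j(G)^{1/j}.$$

## §2. The TFQMR Polynomials and Functions of the Second Kind

In §§2–4 we normalize $\|r_0\|_2=\|s\|_2=1$. For a polynomial $h$, set

$$\ell(h):=s^Th(A)r_0,\qquad \|h\|:=\|h(A)r_0\|_2.$$

Let $\phi_0,\dots,\phi_{J_{\rm L}}$, with $\deg\phi_j=j$, be the polynomials of the Lanczos process, possibly with look-ahead, where $J_{\rm L}$ is its termination index. We always assume that

$$k\ge1,\qquad 2k\le n\le2J_{\rm L}-1.$$

By [5, §§2 and 6] and [6, Theorem 3.2], the TFQMR residual is $r_n=\psi_n(A)r_0$, with the quasi-kernel polynomial

$$\psi_n=\frac{\sum_{i=0}^n\overline{\varphi_i(0)}\,\varphi_i}{\sum_{i=0}^n|\varphi_i(0)|^2}.$$

We need only two properties of the basis polynomials: $\|\varphi_i\|\le1$ for $i\le n$, and

$$\varphi_{2j}=P_j^2,\qquad P_j:=\phi_j/\|\phi_j^2\|^{1/2},\qquad 0\le j\le k.$$

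The triangle and Cauchy–Schwarz inequalities give

$$\|r_n\|_2\le\sqrt{n+1}\,\Big(\sum_{i=0}^n|\varphi_i(0)|^2\Big)^{-1/2}\le\frac{\sqrt{n+1}}{|P_j(0)|^2},\qquad 0\le j\le k. \tag{4}$$

The unit vector $w_j:=P_j(A)^2r_0$ has the direction of the $j$th CGS residual, whenever the latter exists.

**Definition 1.** *An index $j$ is* regular *if $\ell(P_jq)=0$ for all $q\in\mathcal P_{j-1}$. Its* cosines *are*

$$\delta_j:=|s^Tw_j|,\qquad \hat\delta_j:=\frac{|s^TA^{-1}w_j|}{\|A^{-1}w_j\|_2}.$$

*The* breakdown factor *$B_k$ is defined in each of the following two cases. If both apply, either value may be used.*

(A) *The index $k$ is regular and $\hat\delta_k>0$. Then $B_k:=\hat\delta_k^{-2}$.*

(B) *The indices $0,\dots,k$ are regular and $\delta_0,\dots,\delta_k\ge\delta>0$. Then $B_k:=8k\delta^{-4}$.*

Case (A) allows arbitrary look-ahead steps before the index $k$. Case (B) can be checked during the iteration.

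For a regular index $j\le k$, define

$$f(z):=s^T(zI-A)^{-1}r_0,\qquad \chi_j(z):=s^T(zI-A)^{-1}P_j(A)r_0.$$

The function $\chi_j$ is the *function of the second kind*. The divided difference $(P_j(z)-P_j(\lambda))/(z-\lambda)$ has degree less than $j$ in each variable. Applying $\ell$ in the variable $\lambda$, first to this polynomial and then to its product with $P_j(\lambda)$, we obtain the classical identities

$$Q_j:=P_jf-\chi_j\in\mathcal P_{j-1},\qquad P_j(z)\chi_j(z)=s^T(zI-A)^{-1}w_j. \tag{5}$$

In particular, if $p_j$ is the leading coefficient of $P_j$, then

$$|z^{j+1}\chi_j(z)|\to\delta_j/|p_j|\qquad\text{as }z\to\infty. \tag{6}$$

**Lemma 2.** *Assume* (A) *or* (B), *and let $\mu_k$ be the maximum of $|\chi_j(0)|$ over the regular indices $j\in\{k-1,k\}$. Then*

$$\|r_n\|_2\le\sqrt{n+1}\,B_k\,\alpha^2\mu_k^2.$$

**Proof:** In case (A), the second identity in (5) gives

$$|P_k(0)\chi_k(0)|=\hat\delta_k\|A^{-1}w_k\|_2\ge\hat\delta_k/\alpha,$$

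and the claim follows from (4).

In case (B), put $\pi_j:=P_j/p_j$ and $h_j:=\ell(\pi_j^2)$, so that $|p_j|^2|h_j|=\delta_j$. These monic orthogonal polynomials satisfy

$$\lambda\pi_j=\pi_{j+1}+a_j\pi_j+b_j\pi_{j-1},\qquad 0\le j<k,$$

where $b_0:=0$ and $b_j:=h_j/h_{j-1}$ for $1\le j\le k$. By orthogonality,

$$\ell(\lambda\pi_j^2)=a_jh_j,\qquad \ell(\lambda^2\pi_j^2)=(b_{j+1}+a_j^2+b_j)h_j.$$

Since $|\ell(\lambda^i\pi_j^2)|\le\alpha^i|h_j|/\delta$, it follows that $|a_j|\le\alpha/\delta$ and $|b_{j+1}|\le|b_j|+2\alpha^2/\delta^2$. Hence $|b_k|\le2k\alpha^2/\delta^2$.

By (5), the function $P_k\chi_{k-1}-P_{k-1}\chi_k=P_{k-1}Q_k-P_kQ_{k-1}$ is a polynomial. By (6) it is a constant, with squared modulus

$$\delta_{k-1}^2\frac{|p_k|^2}{|p_{k-1}|^2}=\frac{\delta_{k-1}\delta_k}{|b_k|}\ge\frac{\delta^4}{2k\alpha^2}.$$

Evaluation at $0$ yields

$$4\mu_k^2\max\{|P_{k-1}(0)|^2,|P_k(0)|^2\}\ge\frac{\delta^4}{2k\alpha^2},$$

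and (4) again gives the claim. ■

## §3. Bounds for Functions of the Second Kind

Let $\Omega$ be a bounded open set such that

$$\lambda(A)\subset\Omega,\qquad \|(zI-A)^{-1}\|_2\le K\quad\text{for all }z\notin\Omega. \tag{7}$$

For every $A$ and every $K>0$, the open $K^{-1}$-pseudospectrum is such a set. By (5), each regular index $j\le k$ satisfies

$$|f|\le K,\qquad |P_j\chi_j|\le K\qquad\text{outside }\Omega. \tag{8}$$

Thus $\chi_j$ is small where $P_j$ is large. The difficulty is to bound $\chi_j$ where $P_j$ is small.

We measure the thickness of $\Omega$ by its *analytic content*

$$\theta(\Omega):=\inf_q\ \sup_{z\in\Omega}|\bar z-q(z)|,$$

where $q$ ranges over the functions holomorphic near $\overline\Omega$. Alexander's inequality (see [10]) states that $\theta(\Omega)\le(\operatorname{area}(\overline\Omega)/\pi)^{1/2}$. If $\Omega$ lies in the strip $|\operatorname{Im}z|\le t$, the choice $q(z)=z$ gives $\theta(\Omega)\le2t$. If $\Omega$ is a finite union of disks of radius $t$ with disjoint closures, a locally constant $q$ gives $\theta(\Omega)\le t$.

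We use two standard facts about the harmonic measure $\omega_\zeta^D$ of a bounded domain $D$ at a point $\zeta\in D$; see [11, Chapter III]. First, $h(\zeta)\le\int h\,d\omega_\zeta^D$ if $h$ is subharmonic near $\overline D$, with equality if $h$ is harmonic there. Second, if $D$ is simply connected and $|\zeta-a|>\sigma$, then

$$\omega_\zeta^D(\{z:|z-a|\le\sigma\})\le\frac4\pi\arctan\sqrt{\frac{\sigma}{|\zeta-a|}}. \tag{9}$$

This is Beurling's projection theorem, applied after the inversion $z\mapsto\sigma/(z-a)$.

**Lemma 3.** *Let $\Omega$ be a bounded open set with analytic content $\theta$. Let $P$ and $Q$ be polynomials with $\deg P=j\ge1$ and*

$$|PQ|\le K(1+|P|^2)\qquad\text{outside }\Omega. \tag{10}$$

*If $|P(\zeta)|<1$ and $\operatorname{dist}(\zeta,\Omega)\ge d>0$, then*

$$|Q(\zeta)|\le2Ke^{9j\sqrt{\theta/d}}.$$

**Proof:** Let $D$ be the component of $\{|P|<1\}$ that contains $\zeta$. It is bounded and, by the maximum principle, simply connected. On $\partial D$ we have $|P|=1$, so (10) gives

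$$|Q|\le2K\qquad\text{on }\partial D\setminus\Omega. \tag{11}$$

Now let $x\in\partial D\cap\Omega$, and let $\omega_x$ be the harmonic measure at $x$ of the component of $\Omega$ that contains $x$. It is carried by $\partial\Omega$, where (10) holds. For $q$ holomorphic near $\overline\Omega$, the functions $y-x$ and $(y-x)q(y)$ have $\omega_x$-integral zero. Hence

$$\int|y-x|^2\,d\omega_x(y)=\int(y-x)\,(\bar y-q(y))\,d\omega_x(y).$$

By the Cauchy–Schwarz inequality, and on taking the infimum over $q$,

$$\int|y-x|\,d\omega_x(y)\le\Big(\int|y-x|^2\,d\omega_x(y)\Big)^{1/2}\le\theta. \tag{12}$$

Let $z_1,\dots,z_j$ be the zeros of $P$. Since $|P(x)|=1$, we have for all $y$

$$\max\{1,|P(y)|\}\le\prod_{i=1}^j\Big(1+\frac{|y-x|}{|x-z_i|}\Big).$$

Insert this in (10) and integrate the subharmonic function $\log|PQ|$ against $\omega_x$. Concavity of the logarithm and (12) give

$$\log|Q(x)|\le\log(2K)+2\sum_{i=1}^j\log\Big(1+\frac{\theta}{|x-z_i|}\Big). \tag{13}$$

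The right-hand side can be large at single points, but its average with respect to $\omega:=\omega_\zeta^D$ is controlled. We claim that, for all $a\in\mathbf C$ and $\sigma>0$,

$$\omega(\{x\in\Omega:|x-a|\le\sigma\})\le\sqrt{2\sigma/d}. \tag{14}$$

This is trivial if $\sigma\ge d/2$ or if the set is empty. Otherwise $|\zeta-a|\ge d-\sigma>\sigma$, and (9) bounds the measure by $\frac4\pi\arcsin\sqrt{\sigma/d}$. Convexity of $\arcsin$ on $[0,1/\sqrt2]$ then gives (14).

By Fubini's theorem and (14),

$$\int_{\partial D\cap\Omega}\log\Big(1+\frac\theta{|x-a|}\Big)d\omega(x)\le\int_0^\infty\sqrt{\frac{2\sigma}d}\,\frac{\theta\,d\sigma}{\sigma(\sigma+\theta)}=\pi\sqrt{\frac{2\theta}d}.$$

Together with (11) and (13), this yields

$$\log|Q(\zeta)|\le\int\log|Q|\,d\omega\le\log(2K)+2\sqrt2\,\pi j\sqrt{\theta/d}.$$

Since $2\sqrt2\,\pi<9$, the lemma follows. ■

**Theorem 4.** *Assume* (7), *let $\theta=\theta(\Omega)$, and let $j\le k$ be regular. If $\operatorname{dist}(\zeta,\Omega)\ge d>0$, then*

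$$|\chi_j(\zeta)|\le3Ke^{9j\sqrt{\theta/d}}.$$

**Proof:** If $|P_j(\zeta)|\ge1$, then $|\chi_j(\zeta)|\le K$ by (8). This covers $j=0$, because $|P_0|=1$. Otherwise we use $P_jQ_j=P_j^2f-P_j\chi_j$. By (8), the pair $P_j,Q_j$ satisfies (10). Since $|\chi_j(\zeta)|\le K+|Q_j(\zeta)|$, Lemma 3 completes the proof. ■

For thick sets, Theorem 4 is of little use, and we replace it by an estimate of Dirichlet integrals. Let $G\not\ni0$ be a finite union of disjoint closed Jordan regions with analytic boundaries. Let $g$ be the Green function of its complement with pole at infinity, and let $\operatorname{cap}G$ be its logarithmic capacity. Then $\rho(G)=e^{-g(0)}$; see [3]. Choose a connected compact set $G'\supseteq G$, with connected complement and $0\notin G'$, and put

$$\rho_*:=\frac{\rho(G)}{\sqrt{1-\rho(G')^2}}. \tag{15}$$

For $G'=G$, this is the expression in Jenkins' bound for Bieberbach–Eilenberg functions [15]. That bound and the classical area method suggested the following argument.

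**Theorem 5.** *Let $G$ and $G'$ be as above, and assume* (7) *with $\Omega$ the interior of $G$. If $1\le j\le k$ is regular and $\delta_j>0$, then*

$$|\chi_j(0)|\le98K^2\operatorname{cap}G\cdot\delta_j^{-1}\rho(G)\,\rho_*^{\,j}.$$

**Proof:** Let $D$ be the complement of $G$ in the extended plane. Put

$$R:=Q_j+2KP_j=P_j(f+2K)-\chi_j,\qquad W:=\log^+\frac{|R|}{4K}.$$

The polynomial $R$ has degree $j$ and leading coefficient $2Kp_j$. At a finite point of $\overline D$ with $|P_j|\ge1$, (8) gives $|R|\le4K|P_j|$, and hence $|\chi_j|\le Ke^{-W}$. At a point of $\overline D$ with $|P_j|\le1$, it gives $|\chi_j|\le|R|+3K\le7Ke^W$.

Define $u:=-W$ in the first case and $u:=W$ in the second. On $\overline D$ we have $W=0$ wherever $|P_j|=1$. Therefore $u$ is locally Lipschitz, $|\nabla u|=|\nabla W|$ almost everywhere, and $|\chi_j|\le7Ke^u$.

Let $v$ be harmonic in $D$ with boundary values $u$. By (6) and the maximum principle,

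$$\log|\chi_j|+(j+1)g\le v+\log(7K)\qquad\text{in }D. \tag{16}$$

The function $y:=u+jg$ is harmonic near infinity, with

$$y(\infty)=-\log(|p_j|/2)-j\log\operatorname{cap}G.$$

Evaluating (16) at infinity by means of (6), we find

$$y(\infty)\le v(\infty)+\beta,\qquad \beta:=\log(14K\operatorname{cap}G/\delta_j). \tag{17}$$

Next we estimate the Dirichlet integral of $y$. Put $D_\sigma:=D\cap\{|z|<\sigma\}$, $W_\sigma:=j\log\sigma+\log(|p_j|/2)$, and $g_\sigma:=\log(\sigma/\operatorname{cap}G)$. Up to terms that vanish as $\sigma\to\infty$, Green's formula gives

$$\iint_{D_\sigma}|\nabla u|^2\le\iint_{|z|<\sigma}|\nabla W|^2=2\pi jW_\sigma,$$

$$\iint_{D_\sigma}\nabla u\cdot\nabla g=-2\pi\,(W_\sigma+v(\infty)),\qquad \iint_{D_\sigma}|\nabla g|^2=2\pi g_\sigma.$$

The first relation uses that $W$ is harmonic where it is positive. The second uses that the normal derivative of $g/2\pi$ on $\partial G$ is the density of harmonic measure at infinity. Now $jg_\sigma-W_\sigma=y(\infty)$, and $y=v$ on $\partial G$. Dirichlet's principle and (17) therefore yield

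$$\iint_D|\nabla v|^2\le\iint_D|\nabla y|^2\le2\pi j\,(y(\infty)-2v(\infty))\le2\pi jx, \tag{18}$$

where $x:=\beta-v(\infty)$. In particular, $x\ge0$.

Map the complement of $G'$ conformally onto the disk $|w|<1$, sending $\infty$ to $0$. The image of the origin has modulus $\rho(G')$. In this disk $v=\operatorname{Re}\sum_i\gamma_iw^i$, with Dirichlet integral $\pi\sum_i i|\gamma_i|^2$. Put $L:=-\log(1-\rho(G')^2)$. The Cauchy–Schwarz inequality and (18) give

$$v(0)\le v(\infty)+\sqrt{2jLx}=\beta-x+\sqrt{2jLx}\le\beta+jL/2.$$

Inserting this in (16) proves the theorem. ■

## §4. Convergence Results for the TFQMR Algorithm

We can now prove the main result. In case (B) with $n=2k$, it is the bound (3).

**Theorem 6.** *Assume* (7) *and one of* (A), (B), *and let $\theta=\theta(\Omega)$. Let $d>0$, and let $G\not\ni0$ be a compact set that contains all points at distance less than $d$ from $\Omega$. Then*

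$$\|r_n\|_2\le9\sqrt{n+1}\,B_k\,(K\alpha)^2\,e^{18k\sqrt{\theta/d}}\,\varepsilon_{k-1}(G)^2\,\|r_0\|_2. \tag{19}$$

**Proof:** Let $j\in\{k-1,k\}$ be regular, and let $\psi\in\mathcal P_{k-1}$ with $\psi(0)=1$. The function $\chi_j\psi$ is holomorphic outside $\Omega$, and by (6) it vanishes at infinity. Every point of $\partial G$ has distance at least $d$ from $\Omega$. By the maximum principle and Theorem 4,

$$|\chi_j(0)|\le\max_{\partial G}|\chi_j\psi|\le3Ke^{9k\sqrt{\theta/d}}\max_G|\psi|.$$

Minimize over $\psi$ and apply Lemma 2. ■

Next we let $\Omega$ shrink to a thin set.

**Corollary 7.** *Let $E\not\ni0$ be compact, let $k=\lfloor n/2\rfloor$, and assume* (A) *or* (B).

(i) *Suppose that $E$ has area zero, or that it has empty interior and connected complement. For every $\rho'>\rho(E)$ there are $t>0$ and $C$, depending only on $E$ and $\rho'$, with the following property. If* (7) *holds with $\Omega=\{z:\operatorname{dist}(z,E)<t\}$, then*

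$$\|r_n\|_2\le C\,B_k\,(K\alpha)^2\,(\rho')^n\,\|r_0\|_2.$$

(ii) *Suppose that $E$ is a finite union of nondegenerate real intervals, that $\lambda(A)\subset E$, and that, for some $\nu\ge1$,*

$$\|(zI-A)^{-1}\|_2\le K_0\max\{1,\operatorname{dist}(z,E)^{-\nu}\},\qquad z\notin E.$$

*Then, with $C$ depending only on $E$ and $\nu$,*

$$\|r_n\|_2\le C\,B_k\,(K_0\alpha)^2\,n^{8\nu+1/2}\,\varepsilon_{k-1}(E)^2\,\|r_0\|_2.$$

**Proof:** (i) Fix $\rho(E)<\rho_1<\rho_2<\rho'$. Choose $m\ge1$ and $\psi\in\mathcal P_m$ with $\psi(0)=1$ and $|\psi|<\rho_1^m$ on $E$. For small $d$, this inequality persists on $G:=\{z:\operatorname{dist}(z,E)\le2d\}$, and $0\notin G$. Powers of $\psi$ show that $\varepsilon_{k-1}(G)\le C_1\rho_1^k$.

Define $\theta_0>0$ by $\rho_1e^{9\sqrt{\theta_0/d}}=\rho_2$. The function $\bar z$ is a uniform limit on $E$ of rational functions with poles off $E$. This is the Hartogs–Rosenthal theorem under the first hypothesis and Lavrentiev's theorem under the second; see [9, Chapter II]. By continuity, $\theta(\Omega)\le\theta_0$ for a sufficiently small $t\le d$. Now apply (19) and use $\sqrt{n+1}\,\rho_2^{2k}\le C_2(\rho')^n$.

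(ii) Put $a:=\min\{1,\operatorname{dist}(0,E)/3\}$, $t:=ak^{-4}$, and $d:=ak^{-2}$, and define $\Omega$ and $G$ as in (i). Then (7) holds with $K=K_0t^{-\nu}$. Since $\theta\le2t$, we have $k\sqrt{\theta/d}\le\sqrt2$. The Green function of the complement of each interval of $E$ is $O(1/k)$ within distance $2d$ of that interval. The Bernstein–Walsh inequality therefore gives $\varepsilon_{k-1}(G)\le C_1\varepsilon_{k-1}(E)$, and (19) yields the claim. ■

No polynomial-based method can guarantee a factor below $\rho(E)$ on the class of matrices in (i). Indeed, $\varepsilon_n(E)$ is attained on a finite subset of $E$. For a normal matrix with this spectrum, some unit vector $r_0$ has minimal residual norm $\varepsilon_n(E)\ge\rho(E)^n$; see [13].

The proofs of Theorem 6 and Corollary 7(i) do not use finite dimension. They apply to a bounded invertible operator on a Hilbert space, with $s^T$ read as a functional of norm one. Suppose that the spectrum $E$ has area zero, that all indices are regular with $\delta_j>0$, and that $\delta_j^{1/j}\to1$. Then

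$$\limsup_{n\to\infty}\|r_n\|_2^{1/n}\le\rho(E).$$

The condition on $E$ holds for every compact perturbation of a self-adjoint operator. For compact perturbations of the identity, $\rho(E)=0$, so convergence is superlinear under the same conditions on the cosines.

We now give a direct counterpart of (2), with the Jordan form of $A$ in place of that of $H'$.

**Corollary 8.** *Let $A=XJ_AX^{-1}$, where $J_A$ is a Jordan matrix with distinct eigenvalues $\lambda_1,\dots,\lambda_l$ and blocks of size at most $\nu$. Let $0<d\le1/2$ be such that the points $0,\lambda_1,\dots,\lambda_l$ have mutual distances at least $4d$. If* (A) *or* (B) *holds, then*

$$\frac{\|r_n\|_2}{\|r_0\|_2}\le\sqrt{n+1}\,B_k\left[3e^9l\nu^2\alpha\,\kappa_2(X)\Big(\frac{k^2}d\Big)^{\nu}\min_{\psi\in\mathcal P_{k-1}:\,\psi(0)=1}\|\psi(J_A)\|_2\right]^2.$$

*If $A$ is diagonalizable, the minimum equals $\varepsilon_{k-1}(\lambda(A))$, and no derivatives occur.*

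**Proof:** Let $\Omega$ consist of the open disks of radius $t:=d/k^2$ about the eigenvalues. Then $\theta\le t$, and (7) holds with $K=\nu\kappa_2(X)t^{-\nu}$. For regular $j\in\{k-1,k\}$, Theorem 4 gives $|\chi_j|\le3e^9K$ on the circles $|z-\lambda_i|=2d$.

Let $\psi\in\mathcal P_{k-1}$ with $\psi(0)=1$. The rational function $\chi_j(z)\psi(z)/z$ is $O(z^{-2})$ at infinity. Hence $-\chi_j(0)$ is the sum of its residues at the eigenvalues. The pole of $\chi_j$ at $\lambda_i$ has order at most $\nu_i$, the size of the largest block for $\lambda_i$. In this residue we may therefore replace $\psi$ by its Taylor polynomial of degree $\nu_i-1$ at $\lambda_i$.

The Taylor coefficients are entries of $\psi(J_A)$, so this polynomial is bounded by $\nu\|\psi(J_A)\|_2$ on the circle. Also $|z|\ge2d$ there. Thus each residue has modulus at most $3e^9K\nu\|\psi(J_A)\|_2$, and Lemma 2 applies. ■

The following example shows that the constant in (2) can be unbounded while the new constants stay fixed. Let $A$ be diagonal with entries $2+\cos((2i-1)\pi/2N)$, $i=1,\dots,N$, and let $r_0=s=N^{-1/2}[1\ \cdots\ 1]^T$. The Lanczos polynomials are multiples of the Chebyshev polynomials $T_j=T_j(\lambda-2)$. Since $|T_j|\le1$ on $\lambda(A)$,

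$$\delta_j=\|T_j\|^2/\|T_j^2\|\ge\|T_j\|\ge1/\sqrt2,\qquad j<N.$$

We may thus take $B_k=32k$, and Corollary 7 with $E=[1,3]$ gives bounds independent of $N$. On the other hand, the first row of $H'$ consists of the coefficients of $\varphi_0$ in the expansions of the polynomials $\lambda\varphi_i$. The odd basis polynomials are the normalized products $T_jT_{j-1}$, and

$$\lambda T_jT_{j-1}=2T_jT_{j-1}+\tfrac12\,(T_j^2+T_{j-1}^2+T_1^2-1),\qquad 2\le j<N.$$

Since $\|T_jT_{j-1}\|\le1$, this row has $N-2$ entries of modulus at least $1/2$. As $\|J\|_2\le4$, every choice of $S$ in (2) satisfies $\kappa_2(S)\ge\sqrt{N-2}/8$.

Finally, we state the result for thick sets.

**Theorem 9.** *Let $G$, $G'$, and $\rho_*$ be as in* (15). *Assume* (7) *with $\Omega$ the interior of $G$, and assume* (B) *with $k\ge2$. Then*

$$\|r_n\|_2\le8k\sqrt{n+1}\,(98K^2\alpha\operatorname{cap}G)^2\,\delta^{-6}\,\rho_*^{\,2k}\,\|r_0\|_2.$$

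**Proof:** Since $\rho(G)\le\min\{1,\rho_*\}$, Theorem 5 gives $\mu_k\le98K^2\operatorname{cap}G\cdot\delta^{-1}\rho_*^k$. Now apply Lemma 2. ■

Here $G$ may have components on both sides of the origin. The bound decays only if $\rho(G)^2+\rho(G')^2<1$.

## §5. A Convergence Result for Random Shadow Vectors

It remains to control the cosines. Joubert [16] showed that exact breakdown is avoided for almost every shadow vector, and we need a quantitative version. We write each cosine in terms of a rational function of $s$ and its gradient. We then use the fact that such a function is rarely much smaller than its gradient; compare Kane [17] for polynomials.

**Theorem 10.** *Fix $A$ and $r_0\ne0$, and let $N_0$ be the degree of the minimal polynomial of $r_0$ with respect to $A$. Let $s\in\mathbf R^N$ have independent standard normal entries, and take no look-ahead steps. Then, almost surely, no breakdown occurs and $J_{\rm L}=N_0$. Let $1\le k<N_0$, $0<\eta<1$, and $M:=4k+4$. Each of the following statements holds with probability at least $1-\eta$.*

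(i) *Theorem 6 and Corollaries 7 and 8 hold, under their remaining hypotheses, with $B_k$ replaced by $M^8\eta^{-3}$.*

(ii) *Theorem 9 holds, under its remaining hypotheses, with $\delta$ replaced by $\eta^{3/2}M^{-5}$.*

**Proof:** Put $c_i:=s^TA^ir_0$. For $1\le j\le N_0$ and $i\in\{-1,0,1\}$, the determinant $\det[c_{a+b+i}]_{a,b=0}^{j-1}$ is a nonzero polynomial in $s$. To see this, take a monic divisor $\xi$ of degree $j$ of the minimal polynomial of $r_0$. The coefficient of $\lambda^{j-1}$ in $h\bmod\xi$ equals $s^Th(A)r_0$ for some complex vector $s$, independent of $h$. For this vector the determinant is $\pm\xi(0)^i\ne0$. Hence all these determinants are almost surely nonzero, which proves the first assertion.

Let $\mathcal L\subseteq\mathbf R^N$ be the span of the real and imaginary parts of $A^ir_0$, $-1\le i\le2k$. Then $\dim\mathcal L\le M$. The orthogonal projection $\tilde s$ of $s$ onto $\mathcal L$ has the same moments $c_{-1},\dots,c_{2k}$. The estimates of §§2–4 use only that the shadow vector is a unit vector for which the indices in question are regular. We may therefore compute the cosines with $\tilde s/\|\tilde s\|_2$. By Markov's inequality,

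$$\|\tilde s\|_2^2\le2M/\eta \tag{20}$$

with probability at least $1-\eta/2$.

Let $j\le k$ and $\tau\in\{0,1\}$. Let $\pi$ be the multiple of $\phi_j$ that is monic if $\tau=0$ and satisfies $\pi(0)=1$ if $\tau=1$. Put $w:=A^{-\tau}\pi(A)^2r_0$. By the Schur complement formula,

$$F:=\tilde s^Tw=\frac{\det[c_{a+b-\tau}]_{a,b=0}^{j}}{\det[c_{a+b+\tau}]_{a,b=0}^{j-1}},$$

where an empty determinant is $1$.

Regard $F$ as a function of the coordinates $x_i$ of $\tilde s$ in an orthonormal basis $e_i$ of $\mathcal L$. These coordinates are independent and standard normal. By the normalization of $\pi$, the polynomial $\lambda^{-\tau}\partial\pi/\partial x_i$ lies in $\mathcal P_{j-1}$, and so it is orthogonal to $\pi$. Therefore

$$\frac{\partial F}{\partial x_i}=e_i^Tw,\qquad \sum_i\Big|\frac{\partial F}{\partial x_i}\Big|^2=\|w\|_2^2.$$

Fix all coordinates but $x_i$. Almost surely, $F$ is then a nonzero rational function of $x_i$ with at most $2j+1\le M/2$ finite zeros and poles, counted with multiplicity. If $|\partial F/\partial x_i|>T|F|$, then $x_i$ lies within distance $M/(2T)$ of one of them. The normal density is below $1/2$, so this event has probability at most $M^2/(4T)$. Summing over $i$, we obtain

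$$|\tilde s^Tw|\ge\frac{\|w\|_2}{T\sqrt M} \tag{21}$$

outside an event of probability at most $M^3/(4T)$.

For (i), use (21) with $j=k$, $\tau=1$, and $T=M^3/(2\eta)$. Together with (20), this gives $\hat\delta_k^{-2}\le M^8/(2\eta^3)$ with probability at least $1-\eta$.

For (ii), use (21) with $\tau=0$ and $T=M^4/(8\eta)$ for all $M/4$ indices $j=0,\dots,k$. Together with (20), this gives $\delta_j^{-2}\le M^{10}/(32\eta^3)$ for all these $j$, with probability at least $1-\eta$. ■

The factors in Theorem 10 do not depend on $A$, $r_0$, or $N$. We have not tried to minimize the powers of $M$.
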